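\documentclass[a4paper,12pt]{article}

\usepackage{lmodern}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{exa}{Example}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{A truncation-free proof of the limit theorem for the kernel-based
matrix distance and its $k$-sample tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $k$ samples share one distribution, the kernel-based matrix distance of
Markatou and Saraceno behaves asymptotically as a weighted sum of independent
Wishart matrices. The usual proofs of such results truncate a spectral
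expansion, control the remainder uniformly in the sample size, and exchange two
limits. We give a proof that has none of these steps. We sum a random Gaussian
function over the data. Given the data, this sum is exactly normal; given the
function, it is asymptotically normal by the univariate central limit theorem.
The two conditional variances are the same linear form, evaluated at the
statistic and at its limit, so the Laplace transforms converge. The limits of
both $k$-sample test statistics follow jointly, with no continuity assumption
on the kernel. We also correct two centering constants in the original
statements.

\smallskip

\noindent\textbf{Keywords}: Gaussian linearization, Kernel-based tests,
$k$-sample test, Laplace transform, Matrix distance.
\end{abstract}

Many goodness-of-fit statistics are quadratic forms in empirical distributions,
and their null limits are weighted sums of chi-squared variables. For a kernel
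of finite rank this is a consequence of the multivariate central limit theorem.
The kernels used in practice have infinite rank, and the work in a proof lies in
passing from finitely many eigenvalues to infinitely many.

The one-sample result goes back to \citet{vonMises1947}. \citet{Gregory1977} and
\citet[Section~5.5.2]{Serfling1980} obtained it for square integrable kernels,
and \citet[Section~12.3]{vanderVaart1998} gives a compact treatment.
\citet{Gretton2012} derived the two-sample version for the Maximum Mean
Discrepancy (MMD), \citet{Balogoun2018} considered $k$ samples, and
\citet{Wei2026} extended Serfling's argument to generalized $U$-statistics with
unbalanced sample sizes. \citet{Fernandez2022} shortened the analysis of kernel
tests by working with random functionals on a Hilbert space. Their proof, like
Serfling's, goes through a finite-dimensional approximation.

\citet{Markatou2024}, building on the quadratic distances of
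\citet{Lindsay2008}, collected all comparisons among $k$ samples in a
$k\times k$ \textit{matrix distance}. Their main result is its asymptotic null
distribution (their Proposition~3), together with the limits of two test
statistics computed from it (their Propositions~4 and~5). The three statements
receive three separate proofs, two by truncation and one by appeal to Serfling's
theorem.

The contribution of this article is one short proof of all three statements.
After rescaling, the problem is to show that a random nonnegative definite
matrix $M_n$ converges in distribution to a Wishart series $M$. For each
nonnegative definite matrix $A$ we exhibit a real random variable $L_n$ that is
exactly $N(0,\tr(AM_n))$ given the data, and asymptotically $N(0,\tr(AM))$ given
the normal variables that define $M$. Averaging $\cos L_n$ in the two orders
yields
\begin{equation}
\label{eqn:key}
  \E\, e^{-\tr(AM_n)/2}=\E\cos L_n\longrightarrow \E\, e^{-\tr(AM)/2},
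\end{equation}
which is the required convergence of Laplace transforms. The only estimate in
this step is $|\cos|\le 1$. Linearizing a square by an auxiliary normal variable
is a classical device, whose sources we give in
Section~\ref{subsec:literature}. Two of the three original statements have an
incorrect centering constant. We prove the corrected statements and show by
example that the corrections are necessary.

Section~\ref{sec:kernels} fixes the assumptions on the kernel.
Section~\ref{sec:matrix} states the limit theorems and compares the argument
with earlier ones, and Section~\ref{sec:conclusion} discusses its scope. All
proofs are in the Appendix.

\section{Quadratic distances and centered kernels}
\label{sec:kernels}

Let $K$ be a real, symmetric, measurable kernel on a sample space
$(\mathcal{S},\mathcal{B})$. For finite signed measures write
\begin{equation*}
  \langle\mu,\nu\rangle=\iint K(x,y)\,d\mu(x)\,d\nu(y),
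\end{equation*}
so that the quadratic distance between $F$ and $G$ is $\langle F-G,F-G\rangle$.
We assume that $K$ is nonnegative definite in the sense of \citet{Lindsay2008}:
$\langle\mu,\mu\rangle\ge0$ whenever the integral converges absolutely. It is
equivalent to require this for finitely supported $\mu$ only
(Appendix~\ref{app:nnd}). The kernel need not be bounded.

Fix a distribution $\Fb$ and let $\delta_x$ be the point mass at $x$. The
$\Fb$-centered kernel $K_{\Fb}$, which we abbreviate to $H$, is
\begin{equation*}
  H(x,y)=\langle\delta_x-\Fb,\delta_y-\Fb\rangle,
\end{equation*}
where the integrals are understood to converge absolutely.
\citet{Markatou2024} use the following conditions.
\begin{itemize}
  \item[(i)] $\kappa:=\int H(t,t)\,d\Fb(t)<\infty$.
  \item[(ii)] $\iint H^2(s,t)\,d\Fb(s)\,d\Fb(t)<\infty$.
  \item[(iii)] $H$ is continuous at $(s,s)$ for $\Fb$-almost every $s$.
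  \item[(iv)] $K$ has a root kernel: $K(x,y)=\int R(x,t)R(y,t)\,du(t)$, with $R$
  measurable and $u$ a $\sigma$-finite measure.
\end{itemize}
Conditions (i) and (ii) appear in all three of their propositions, (iii) appears
in the last two, and (iv) is a standing assumption. Unless stated otherwise, we
assume only (i).

Since $K^2(x,y)\le K(x,x)K(y,y)$ and
$\int K(t,t)\,d\Fb(t)=\kappa+\langle\Fb,\Fb\rangle<\infty$, the form
$\langle\cdot,\cdot\rangle$ is a semi-inner product on the span of the point
masses and the measures $f\,d\Fb$, $f\in L_2(\Fb)$. In particular
$H^2(x,y)\le H(x,x)H(y,y)$, so (i) implies (ii). The spectral theorem for
symmetric square integrable kernels
\citep[Theorems~VI.16 and~VI.23]{Reed1980} then gives
\begin{equation}
\label{eqn:spectral}
  H(x,y)=\sum_p\lambda_p\phi_p(x)\phi_p(y)\qquad\mbox{in }L_2(\Fb\otimes\Fb).
\end{equation}
Here the $\lambda_p$ are the nonzero eigenvalues of $H$ on $L_2(\Fb)$, counted
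with multiplicity, and the $\phi_p$ are orthonormal eigenfunctions. The sum may
be finite or empty. We take the versions for which
$\lambda_p\phi_p(x)=\int H(x,y)\phi_p(y)\,d\Fb(y)$ at every $x$. Because $H$ is
centered, $\int\phi_p\,d\Fb=0$.

The next fact is standard. It is needed for the Wishart series to be defined at
all, and we include its short proof.

\begin{lemma}
\label{lem:bessel}
Every $\lambda_p$ is positive, and $q(x):=\sum_p\lambda_p\phi_p^2(x)\le H(x,x)$
for every $x$. Hence $\tau:=\sum_p\lambda_p=\int q\,d\Fb\le\kappa$, and
\eqref{eqn:spectral} holds pointwise for $\Fb\otimes\Fb$-almost every $(x,y)$.
\end{lemma}
\begin{proof}
This is Bessel's inequality; details are in Appendix~\ref{app:bessel}.
\end{proof}

\section{Asymptotic distribution of the matrix distance}
\label{sec:matrix}

Consider $k$ independent samples $x^{(i)}_1,\ldots,x^{(i)}_{n_i}$ of i.i.d.\
observations from $F_i$, with empirical distributions $\hat F_i$, and let
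$n=n_1+\cdots+n_k$. We work throughout under $H_0:F_1=\cdots=F_k=\Fb$, and
suppose that $n\to\infty$ with $n_i/n\to\rho_i\in(0,1)$. The plug-in matrix
distance $\tilde D_n$ has entries
\begin{equation*}
  \tilde D_{ij}=\langle\hat F_i-\Fb,\hat F_j-\Fb\rangle
  =\frac{1}{n_in_j}\sum_{\ell=1}^{n_i}\sum_{r=1}^{n_j}
  H(x^{(i)}_\ell,x^{(j)}_r).
\end{equation*}
The matrix $\hat D_n$ used for testing has $\hat D_{ij}=\tilde D_{ij}$ for
$i\ne j$, and
\begin{equation*}
  \hat D_{ii}=\frac{1}{n_i(n_i-1)}\sum_{\ell\ne r}H(x^{(i)}_\ell,x^{(i)}_r).
\end{equation*}

Let $\vect Z_p=(Z_{1p},\ldots,Z_{kp})^\top$, $p\ge1$, be independent
$N_k(\vect 0,I)$ vectors, independent of the data. Let $\vect Y_{n,p}$ be the
vector with $i$-th entry $n_i^{-1/2}\sum_\ell\phi_p(x^{(i)}_\ell)$, and set
\begin{equation*}
  M_n=\sum_p\lambda_p\vect Y_{n,p}\vect Y_{n,p}^\top,\qquad
  M=\sum_p\lambda_p\vect Z_p\vect Z_p^\top .
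\end{equation*}
Both series converge almost surely, since their terms are nonnegative definite
and the expected traces sum to $k\tau$. The core of the article is the following
statement.

\begin{proposition}
\label{prop:core}
Under $H_0$ and condition (i), $M_n\dto M$.
\end{proposition}
\begin{proof}
Appendix~\ref{app:core} establishes \eqref{eqn:key} and deduces the claim.
\end{proof}

Put $V=\mathrm{diag}(1/\rho_1,\ldots,1/\rho_k)$. The matrices
$W_{k,p}=V^{1/2}\vect Z_p\vect Z_p^\top V^{1/2}$ are independent with the
Wishart distribution $\mathcal W_k(1,V)$, and
\begin{equation*}
  W^\ast:=\sum_p\lambda_pW_{k,p}=V^{1/2}MV^{1/2}.
\end{equation*}
The main theorem follows from Proposition~\ref{prop:core} by the law of large
numbers.

\begin{proposition}
\label{prop:main}
Under $H_0$ and condition (i),
\begin{equation}
\label{eqn:main}
  n\hat D_n\dto W^\ast-\tau V=\sum_p\lambda_p(W_{k,p}-V),
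  \qquad
  n\tilde D_n\dto W^\ast+(\kappa-\tau)V .
\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

In the setting of \citet{Markatou2024} the term $(\kappa-\tau)V$ vanishes. This
is the familiar trace formula \citep[compare][Lemma~1]{Lindsay2008}, which we
prove for completeness. No result about $\hat D_n$ depends on it.

\begin{lemma}
\label{lem:trace}
Assume (i). If (iv) holds, or if (iii) holds and $\mathcal S$ is a separable
metric space with its Borel sets, then $\kappa=\tau$. Consequently
$n\tilde D_n\dto W^\ast$ under $H_0$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:trace}.
\end{proof}

Some such condition is necessary: for $K(x,y)=\mathbf 1\{x=y\}$ and $\Fb$
uniform on $[0,1]$, we have $\kappa=1$ and $\tau=0$.

Proposition~3 of \citet{Markatou2024} states the limit $W^\ast$ for $n\hat D_n$,
while its proof works with the plug-in matrix. Proposition~\ref{prop:main} and
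Lemma~\ref{lem:trace} cover both readings. The limit $W^\ast$ is correct for
$\tilde D_n$, and it must be shifted by $-\tau V$ for $\hat D_n$.

\subsection{\textit{k}-Sample and two-sample tests}

The two test statistics are $\tr(\hat D_n)$ and
\begin{equation*}
  T_n=(k-1)\tr(\hat D_n)-2\sum_{i<j}\hat D_{ij}
  =\sum_{i<j}\big(\hat D_{ii}+\hat D_{jj}-2\hat D_{ij}\big).
\end{equation*}

\begin{proposition}
\label{prop:tests}
Under $H_0$ and condition (i), the following limits hold jointly:
\begin{align}
  n\tr(\hat D_n)&\dto\sum_p\lambda_p\sum_{i=1}^k\frac{Z_{ip}^2-1}{\rho_i},
  \label{eqn:trace}\\
  nT_n&\dto\sum_p\lambda_p\left[\sum_{i<j}
  \left(\frac{Z_{ip}}{\sqrt{\rho_i}}-\frac{Z_{jp}}{\sqrt{\rho_j}}\right)^2
  -(k-1)\sum_{i=1}^k\frac1{\rho_i}\right].
  \label{eqn:Tn}
\end{align}
\end{proposition}
\begin{proof}
Both statistics are linear functions of $\hat D_n$. Apply these functions to
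the first limit in \eqref{eqn:main}, using
$(W_{k,p})_{ij}=Z_{ip}Z_{jp}/\sqrt{\rho_i\rho_j}$.
\end{proof}

Formula \eqref{eqn:trace} is Proposition~4 of \citet{Markatou2024}, and
\eqref{eqn:Tn} is their Proposition~5 with the missing factor $k-1$ restored.
Neither (iii) nor (iv) is needed. For $k=2$ the factor equals one, and
\eqref{eqn:Tn} is the null limit of the MMD statistic
\citep[Theorem~12]{Gretton2012}. The next example checks both corrections
directly.

\begin{exa}[$\mathbf{k=3}$]
Let $\Fb$ be uniform on $\{-1,1\}$, let $K(x,y)=xy$, and take $n_1=n_2=n_3=m$.
Then $H=K$, conditions (i)--(iv) hold, and the only nonzero eigenvalue is $1$.
In terms of the sample means $\bar x_i$,
\begin{equation*}
  n\hat D_{ii}=\frac{3m}{m-1}\,(m\bar x_i^2-1),\qquad
  n\hat D_{ij}=3m\,\bar x_i\bar x_j\quad(i\ne j).
\end{equation*}
Thus $n\hat D_{ii}\dto3(\chi_1^2-1)$, which takes negative values, whereas
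$W^\ast_{ii}\ge0$. Also $nT_n\dto9\chi^2_2-18$, in agreement with
\eqref{eqn:Tn}. Without the factor $k-1$ one would obtain $9\chi_2^2-9$.
\end{exa}

\subsection{Non-parametric centering}

The original propositions, like those above, center the kernel at the true
distribution. For computation, \citet[Section~3]{Markatou2024} use the pooled
sample $z_1,\ldots,z_n$, with empirical distribution $\hat F$, and replace $H$
by
\begin{equation*}
  H^\circ(x,y)=\langle\delta_x-\hat F,\delta_y-\hat F\rangle+c_n,\qquad
  c_n=\frac{1}{n(n-1)}\sum_{a\ne b}K(z_a,z_b)-\langle\hat F,\hat F\rangle .
\end{equation*}
Let $\hat D_n^\circ$ be the resulting version of $\hat D_n$. Its limit follows
from Proposition~\ref{prop:main} by algebra. Write
$J=I-\vect 1(\rho_1,\ldots,\rho_k)$, where $\vect 1$ is a column of ones.

\begin{proposition}
\label{prop:pooled}
The statistic $T_n$ is unchanged when $H$ is replaced by $H^\circ$. Under $H_0$
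and condition (i),
\begin{equation*}
  n\hat D_n^\circ\dto
  J\{W^\ast+(\kappa-\tau)V\}J^\top-\kappa\,(V+\vect 1\vect 1^\top).
\end{equation*}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:pooled}.
\end{proof}

\subsection{Related proofs in the literature}
\label{subsec:literature}

The truncation proof has four steps:
\begin{enumerate}
  \item a multivariate central limit theorem for the first $m$ eigenfunctions;
  \item a bound on the remaining terms that is uniform in $n$;
  \item convergence of the truncated limits as $m\to\infty$;
  \item an exchange of the limits in $m$ and $n$.
\end{enumerate}
This is the scheme of \citet{Serfling1980}, \citet{Markatou2024} and
\citet{Wei2026}. In \citet{Fernandez2022}, step~2 is their Condition~$G_2$ and
step~4 is Theorem~3.2 of \citet{Billingsley1999}. One may instead quote the
central limit theorem in a Hilbert space, but the approximation then takes place
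in the proof of that theorem.

None of the four steps occurs in Appendix~\ref{app:core}. They are replaced by
two variance computations and bounded convergence. Conditioning collapses all
the eigenfunctions into one square integrable function per sample, so the
univariate central limit theorem suffices, and the argument reads the same for
finite and infinite rank. The only other result on weak convergence used there
is the continuity theorem in a fixed finite dimension, whose Fourier form
already underlies step~1.

The identity $e^{-y^2/2}=\E\cos(Zy)$, $Z\sim N(0,1)$, is known in statistical
mechanics as the transformation of \citet{Stratonovich1957} and
\citet{Hubbard1959}. Auxiliary normal variables were used by \citet{Ellis1978}
to prove limit theorems for the Curie--Weiss model, and they appear in work on
the normal approximation of balls in Hilbert space \citep{Yurinskii1982}. The
closest arguments we know are the proof of Schoenberg's theorem by
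\citet{Khoshnevisan2005}, which conditions in two orders, and the proof of
Theorem~2.1 of \citet{Dumbgen2011}. The latter reads the characteristic function
of a Gaussian projection as a Laplace transform and deduces the convergence of a
squared norm. We claim no novelty for the device. What we add is its use as a
replacement for truncation in this limit theorem, with the auxiliary normal
variables serving as the variables of the Wishart limit.

\section{Discussion and Conclusions}
\label{sec:conclusion}

The null limits of the matrix distance and of both test statistics follow from
the single relation \eqref{eqn:key}. The results for $\hat D_n$, its trace and
$T_n$ hold on an arbitrary sample space, for every nonnegative definite kernel
that satisfies (i).

The proof uses the positivity and summability of the eigenvalues, both of which
follow from the hypotheses of \citet{Markatou2024}. Outside those hypotheses,
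Serfling's method remains more general, since it treats $U$-statistics with
indefinite kernels under (ii) alone. Our argument also gives no rate of
convergence; see \citet{Liu2026} for sharp rates in the one-sample case.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:bessel}}
\label{app:bessel}

The signed measures $d\mu_p=\phi_p\,d\Fb$ have total mass zero. Hence
\begin{equation*}
  \langle\delta_x-\Fb,\mu_p\rangle=\int H(x,y)\phi_p(y)\,d\Fb(y)
  =\lambda_p\phi_p(x),
\end{equation*}
and integrating against $\mu_s$ gives
$\langle\mu_s,\mu_p\rangle=\lambda_p\mathbf 1\{s=p\}$. So $\lambda_p>0$ and the
measures $\mu_p/\sqrt{\lambda_p}$ are orthonormal. Bessel's inequality for
$\delta_x-\Fb$ reads $q(x)\le H(x,x)$, and integration gives $\tau\le\kappa$. By
the Cauchy--Schwarz inequality the series in \eqref{eqn:spectral} converges
absolutely at every point, and its sum agrees almost everywhere with its $L_2$
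limit. \qed

\subsection{Proof of Proposition~\ref{prop:core}}
\label{app:core}

Fix a symmetric nonnegative definite $k\times k$ matrix $A$, and let
$\vect\xi_p=A^{1/2}\vect Z_p$, with entries $\xi_{ip}$. Define
\begin{equation*}
  g_i(x)=\sum_p\sqrt{\lambda_p}\,\xi_{ip}\,\phi_p(x),\qquad
  L_n=\sum_{i=1}^k\frac{1}{\sqrt{n_i}}\sum_{\ell=1}^{n_i}g_i(x^{(i)}_\ell).
\end{equation*}
For each $x$ the series has independent centered normal terms with total
variance $A_{ii}\,q(x)<\infty$, so it converges almost surely. Set $g_i(x)=0$
where it does not.

\smallskip
\noindent\textit{Conditioning on the data.}
We have $L_n=\sum_p\sqrt{\lambda_p}\,\vect\xi_p^\top\vect Y_{n,p}$ almost
surely. Given the data, this is normal with mean zero and variance
\begin{equation*}
  \sum_p\lambda_p\vect Y_{n,p}^\top A\vect Y_{n,p}=\tr(AM_n).
\end{equation*}
Therefore $\E\cos L_n=\E\,e^{-\tr(AM_n)/2}$.

\smallskip
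\noindent\textit{Conditioning on $Z=(\vect Z_p)_p$.}
For almost every $Z$, the series for $g_i$ converges $\Fb$-almost everywhere by
Fubini's theorem, and in $L_2(\Fb)$ because
$\sum_p\lambda_p\xi_{ip}^2<\infty$. Thus $\int g_i\,d\Fb=0$ and
\begin{equation*}
  \sum_{i=1}^k\int g_i^2\,d\Fb=\sum_p\lambda_p\vect Z_p^\top A\vect Z_p=\tr(AM).
\end{equation*}
The univariate central limit theorem, applied to each of the $k$ independent
samples, shows that $L_n\dto N(0,\tr(AM))$ given $Z$. Hence
$\E(\cos L_n\mid Z)\to e^{-\tr(AM)/2}$ almost surely, and bounded convergence
gives \eqref{eqn:key}.

\smallskip
\noindent\textit{Conclusion.}
By the continuity theorem \citep[Theorem~5.3]{Kallenberg2002}, random vectors
$U_n,U$ in $[0,\infty)^d$ satisfy $U_n\dto U$ if
$\E e^{-t^\top U_n}\to\E e^{-t^\top U}$ for all $t\in[0,\infty)^d$. Let $a$ range
over the sums $e_i+e_j$, $i\le j$, of standard basis vectors of $\mathbb R^k$,
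and take $U_n=(a^\top M_na)_a$ and $U=(a^\top Ma)_a$. The hypothesis is
\eqref{eqn:key} with $A=2\sum_at_a\,aa^\top$. A symmetric matrix is a linear
function of these coordinates, so $M_n\dto M$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

By Lemma~\ref{lem:bessel}, the expansion \eqref{eqn:spectral} holds almost surely
at every pair of observations with different indices. Therefore
\begin{equation*}
  n\hat D_{ij}=\frac{n}{\sqrt{n_in_j}}\,(M_n)_{ij}\quad(i\ne j),\qquad
  n\hat D_{ii}=\frac{n}{n_i-1}
  \bigg\{(M_n)_{ii}-\frac1{n_i}\sum_{\ell}q(x^{(i)}_\ell)\bigg\}.
\end{equation*}
The average of $q$ tends to $\tau$ by the law of large numbers.
Proposition~\ref{prop:core} and Slutsky's theorem give
$n\hat D_n\dto V^{1/2}(M-\tau I)V^{1/2}=W^\ast-\tau V$. The second limit follows
because $\tilde D_n-\hat D_n$ is diagonal and
\begin{equation}
\label{eqn:gap}
  n(\tilde D_{ii}-\hat D_{ii})=\frac{n}{n_i}
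  \bigg\{\frac1{n_i}\sum_\ell H(x^{(i)}_\ell,x^{(i)}_\ell)-\hat D_{ii}\bigg\}
  \pto\frac{\kappa}{\rho_i},
\end{equation}
again by the law of large numbers. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}
\label{app:trace}

Put $\Delta(x,y)=\langle\delta_x-\delta_y,\delta_x-\delta_y\rangle
=H(x,x)+H(y,y)-2H(x,y)$. By Lemma~\ref{lem:bessel}, for almost every $(x,y)$ we
have $2H(x,y)\le q(x)+q(y)\le q(x)+H(y,y)$, and so
\begin{equation*}
  0\le H(x,x)-q(x)\le\Delta(x,y).
\end{equation*}
It suffices to show that, for almost every $x$, the set
$\{y:\Delta(x,y)<\varepsilon\}$ has positive probability for all
$\varepsilon>0$. Then $q(x)=H(x,x)$ almost everywhere, and $\tau=\kappa$.

A Borel probability measure on a separable metric space gives full mass to its
support. Under (iii), apply this to $\Fb$ and note that $\Delta(x,y)\to0$ as
$y\to x$, for almost every $x$. Under (iv), apply it to the distribution of
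$R(x,\cdot)$ in $L_2(u)$ and note that
$\Delta(x,y)=\|R(x,\cdot)-R(y,\cdot)\|^2_{L_2(u)}$. The functions $R(x,\cdot)$
lie in a separable subspace, since joint measurability of $R$ makes them all
measurable for one countably generated $\sigma$-field. The map
$x\mapsto R(x,\cdot)$ is measurable by Fubini's theorem. \qed

\subsection{Proof of Proposition~\ref{prop:pooled}}
\label{app:pooled}

Any two of $K$, $H$ and $H^\circ$ differ by a kernel of the form $f(x)+f(y)$.
Adding such a kernel adds $\int f\,d\hat F_i+\int f\,d\hat F_j$ to both
$\hat D_{ij}$ and $\tilde D_{ij}$, for all $i,j$. It therefore leaves $T_n$ and
$\tilde D_n-\hat D_n$ unchanged, and likewise $c_n$. With
$J_n=I-\vect 1(n_1/n,\ldots,n_k/n)$, the matrix with entries
$\langle\hat F_i-\hat F,\hat F_j-\hat F\rangle$ is $J_n\tilde D_nJ_n^\top$.
Hence
\begin{align*}
  \hat D_n^\circ&=J_n\tilde D_nJ_n^\top+c_n\vect 1\vect 1^\top
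  -(\tilde D_n-\hat D_n),\\
  nc_n&=\frac{1}{n(n-1)}\sum_{a\ne b}H(z_a,z_b)-\frac1n\sum_aH(z_a,z_a).
\end{align*}
The first term of $nc_n$ is a convex combination of the entries of $\hat D_n$,
so $nc_n\pto-\kappa$. The result follows from \eqref{eqn:main},
\eqref{eqn:gap} and Slutsky's theorem. \qed

\subsection{The two definitions of a nonnegative definite kernel}
\label{app:nnd}

Suppose $\langle\nu,\nu\rangle\ge0$ for all finitely supported $\nu$, and let
$\langle\mu,\mu\rangle$ converge absolutely. By dominated convergence and
rescaling, we may assume that $|\mu|$ is a probability measure carried by
$\{x:K(x,x)\le c\}$ for some $c<\infty$. Let $w=d\mu/d|\mu|\in\{-1,1\}$ and draw
$y_1,\ldots,y_m$ independently from $|\mu|$. Then
\begin{equation*}
  0\le\E\sum_{a,b=1}^m w(y_a)w(y_b)K(y_a,y_b)\le mc+m(m-1)\langle\mu,\mu\rangle .
\end{equation*}
Dividing by $m^2$ and letting $m\to\infty$ gives $\langle\mu,\mu\rangle\ge0$.
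\qed

\end{document}
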